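# Rate Bounds for Horvitz-Thompson Risk Minimizers: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clémençon, Bertail and Papa showed that a classifier minimizing the Horvitz-Thompson risk over a VC class has excess risk of order $(\kappa_N(\log N)/n)^{1/2}$ when it is trained on a rejective sample of size $n$ from a population of size $N$. Here $\kappa_N=(n/N)/\min_i\pi_i$, and the $\pi_i$ are the inclusion probabilities. Their proof relies on the negative association of the design and on sharp bounds from empirical process theory. We give a complete proof whose only imported result is Sauer's lemma. The dependence within the sample is handled by comparing the product and the sum of the roots of one polynomial. The resulting bounds have smaller, fully explicit constants. The extension to general designs follows without a coupling, and its error term improves by a factor $N/n$ for designs of fixed size $n$.

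## 1 Introduction

When training data come from a survey, the empirical risk is naturally replaced by its Horvitz-Thompson (HT) version [13], which weights each observation by the inverse of its inclusion probability. For designs of fixed size, the terms of this weighted sum are dependent. Clémençon, Bertail and Papa [8] proved that its minimizers nevertheless generalize under *rejective sampling* [12]. This is their main result (Proposition 1 of [8]), and they extend it to designs close to a rejective one in total variation (Theorem 2 of [8]).

Their argument imports two substantial results. The first is that the inclusion indicators are *negatively associated*. It is taken from Joag-Dev and Proschan [14], whose proof rests on Efron's monotonicity theorem [10]. It can also be derived from the theory of strongly Rayleigh measures, see [3], [5]. The second is the bound $C\sqrt{V/N}$ on uniform deviations of i.i.d. averages. This is obtained from chaining and a packing estimate, and is then combined with McDiarmid's inequality, see [4].

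Related work has pursued other goals. Bertail and Clémençon [2] obtain a sharper variance term through local limit estimates, with unspecified constants. The martingale bound of Chauvet and Gerber [6] covers many designs, but gives deviations of order $\kappa_N/\sqrt n$ rather than $\sqrt{\kappa_N/n}$. The recent treatment of pairwise losses in [9] again goes through negative association.

The purpose of this paper is to prove both results of [8] without either of these imports. Two observations make this possible.

- The polynomial $\mathbb E\prod_{i\in S}(t-z_i)$, where $S$ is the sample and $z_i>0$, has positive real roots. Their product is the Laplace transform to be bounded, and their sum involves only the first order inclusion probabilities.
- An excess risk bound needs uniform control in one direction only. This leaves enough room to treat the i.i.d. part by plain symmetrization, and the term $C\sqrt{V/N}$ disappears.

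The individual devices are classical. The zero-free property of elementary symmetric polynomials is discussed in [7]. It is also where the strongly Rayleigh route begins, but that route continues through Rayleigh inequalities and the Feder-Mihail induction, which we do not need. The comparison of the product and the sum of the roots goes back to Gårding [11]. Theorem 1 below is a consequence of his inequality, and also of Theorem 4 of Anari, Jain, Koehler, Pham and Vuong [1]. Deriving tail bounds from expectations conditional on an event is a device from Massart's notes [15, Chapter 2], which builds on an argument of Pisier. What we contribute is the short route from these ideas to the bounds of [8], with each of them proved here in the form needed.

Section 2 fixes the setting, Section 3 states the results and compares them with those of [8], and Section 4 concludes. The Appendix contains all the proofs.

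## 2 Background and Preliminaries

Throughout, the integers $1\le n\le N$ are arbitrary and fixed. As usual, suprema and minimizers are assumed measurable.

### 2.1 Binary Classification

The population $\mathcal D=((X_i,Y_i))_{i\le N}$ consists of independent copies of a pair $(X,Y)$ with values in $\mathcal X\times\{-1,+1\}$. For a classifier $g:\mathcal X\to\{-1,+1\}$, set
$$
\ell_i(g)=\mathbb I\{g(X_i)\ne Y_i\},\qquad L(g)=\mathbb P\{g(X)\neq Y\},\qquad \widehat L(g)=\frac1N\sum_{i=1}^N\ell_i(g).
$$
Let $\mathcal G$ be a class of classifiers with VC dimension $V<\infty$. Sauer's lemma [16] states that $\mathcal G$ labels any $N$ points in at most $(N+1)^V$ ways. For every value of $\mathcal D$, there are therefore at most $e^h$ distinct *loss vectors* $(\ell_i(g))_{i\le N}$ with $g\in\mathcal G$, where
$$
h=V\log(N+1).
$$

### 2.2 Sampling Designs and the Horvitz-Thompson Risk

A design $R$ is the conditional law, given $\mathcal D$, of a random subset $S$ of $\{1,\dots,N\}$. Its inclusion probabilities $\pi_i=\mathbb P\{i\in S\mid\mathcal D\}$ are assumed positive and, as in [8], deterministic (but see Remark 1).

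**Horvitz-Thompson risk.** For $s\subset\{1,\dots,N\}$, let
$$
\bar L_s(g)=\frac1N\sum_{i\in s}\frac{\ell_i(g)}{\pi_i}.
$$
The HT risk is $\bar L_S(g)$, and its conditional mean given $\mathcal D$ is $\widehat L(g)$. With $\kappa_N=(n/N)/\min_i\pi_i$, we write
$$
b=\frac{\kappa_N}{n}=\max_{i\le N}\frac1{N\pi_i}\ \ge\ \frac1N,
\qquad
\varphi(u)=\sqrt{2bu}+\frac{bu}{3}\quad(u\ge0).
$$

**Rejective sampling.** The rejective design of size $n$ selects the units independently with probabilities $p_i\in(0,1)$, conditionally on exactly $n$ units being selected. In terms of the odds $w_i=p_i/(1-p_i)$ and a normalizing constant $c>0$,
$$
R(s)=c\prod_{i\in s}w_i\quad\text{if }\#s=n,\qquad R(s)=0\quad\text{otherwise.}
$$

## 3 Main Results

### 3.1 The Rejective Case

We need only one property of the design.

**Theorem 1.** *If $S$ is drawn from a rejective design with inclusion probabilities $\pi_i$, then for all $z_1,\dots,z_N>0$,*
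$$
\mathbb E\prod_{i\in S}z_i\ \le\ \exp\Big(\sum_{i=1}^N\pi_i(z_i-1)\Big).\tag{1}
$$

It leads to the following form of the main result of [8].

**Proposition 1.** *Suppose that the design is rejective of size $n$, and let $\delta\in(0,1)$.*

*(i) With probability larger than $1-\delta$,*
$$
\sup_{g\in\mathcal G}\big|\bar L_S(g)-\widehat L(g)\big|\le\varphi\Big(h+\log\frac2\delta\Big).
$$

*(ii) If $\bar g$ minimizes $\bar L_S$ over $\mathcal G$, then with probability larger than $1-\delta$,*
$$
L(\bar g)-\inf_{g\in\mathcal G}L(g)\le2\varphi\Big(h+\log\frac1\delta\Big)+2\sqrt{\frac{2\log(1/\delta)}N}.
$$

For comparison, put $\psi(u)=\sqrt{2bu}+2bu/3\ge\varphi(u)$. The two bounds in Proposition 1 of [8] are
$$
\psi\Big(h+\log\frac2\delta\Big)
\qquad\text{and}\qquad
2\psi\Big(h+\log\frac4\delta\Big)+C\sqrt{\frac VN}+2\sqrt{\frac{2\log(2/\delta)}N}.
$$
The second is stated there with the bias $\inf_{\mathcal G}L-L^*$ added to both sides, $L^*$ being the Bayes risk. Both assertions of [8] thus follow, and one may take $C=0$.

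**Remark 1** (Informative designs). The proofs never use independence between $S$ and $\mathcal D$. They remain valid when the $\pi_i$ depend on the data, provided $b$ is a deterministic upper bound on $\max_i 1/(N\pi_i)$.

**Remark 2** (Negatively associated designs). Negative association, which is the auxiliary Theorem 1 of [8], is neither used nor reproved here. The extension to other negatively associated designs noted in [8] is still covered. Indeed, we apply (1) only when all $z_i\ge1$ or all $z_i\le1$. In these cases negative association gives $\mathbb E\prod_{i\in S}z_i\le\prod_i(1+\pi_i(z_i-1))$, which implies (1).

### 3.2 General Sampling Designs

Now let $S^*$ be drawn from an arbitrary design $R^*$ with inclusion probabilities $\pi_i^*>0$. Let $\bar g^*$ minimize over $\mathcal G$ the corresponding HT risk
$$
\bar L^*(g)=\frac1N\sum_{i\in S^*}\frac{\ell_i(g)}{\pi_i^*}.
$$
Let $R$ be any rejective design of size $n$, to which $\pi_i$, $\kappa_N$, $b$ and $\bar L_s$ continue to refer. Set $d_{TV}(R,R^*)=\frac12\sum_s|R(s)-R^*(s)|$. If this distance depends on $\mathcal D$, it is to be replaced by its expectation in the next statement.

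**Theorem 2.** *Let $m\in\{n,\dots,N\}$ be such that $\#S^*\le m$ almost surely. Then*
$$
\mathbb E\,L(\bar g^*)-\inf_{g\in\mathcal G}L(g)\le
2\sqrt{2\kappa_N\frac{V\log(N+1)}n}+\kappa_N\frac{V\log(N+1)}{3n}+2\kappa_N\frac mn\,d_{TV}(R,R^*).
$$

The choice $m=N$ is always allowed, and it implies Theorem 2 of [8]. The bound there has the same first term, four times our second term, an additional $C\sqrt{V/N}$, and the last term $2(\kappa_N+\kappa_N^*)(N/n)\,d_{TV}(R,R^*)$, where $\kappa_N^*>0$ depends on $R^*$. If $R^*$ has fixed size $n$, we may take $m=n$, and our last term becomes $2\kappa_N\,d_{TV}(R,R^*)$.

## 4 Conclusion

The rate bounds for HT risk minimizers require only the Poisson-type inequality (1) from the design. For rejective sampling, this inequality compares two coefficients of a polynomial with positive roots. Jensen's inequality, symmetrization and Sauer's lemma then give the bounds in probability and in expectation, with explicit constants.

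## Appendix

### Proof of Theorem 1

Consider the real monic polynomial of degree $n$
$$
Q(t)=\mathbb E\prod_{i\in S}(t-z_i)=c\sum_{\#s=n}\ \prod_{i\in s}w_i(t-z_i).
$$
We show that its roots are real and positive.

If a nonconstant polynomial $f$ has all its zeros $\zeta_j$ in the open upper half-plane, then so does $f'$. Indeed, for $\operatorname{Im}y\le0$, every term of $f'(y)/f(y)=\sum_j(y-\zeta_j)^{-1}$ has positive imaginary part. (This is the Gauss-Lucas argument.) Given $t$ with $\operatorname{Im}t>0$, apply this fact $N-n$ times, starting from $f(y)=\prod_{i=1}^N\big(y-w_i(t-z_i)\big)$. We get
$$
0\ne f^{(N-n)}(0)=(-1)^n(N-n)!\;Q(t)/c .
$$
So $Q$ has no root in the open upper half-plane, and by conjugation none in the lower one. For real $t\le0$ we have $(-1)^nQ(t)>0$. Hence the roots $r_1,\dots,r_n$ of $Q$ are positive.

Comparing coefficients gives $\prod_jr_j=\mathbb E\prod_{i\in S}z_i$ and $\sum_jr_j=\mathbb E\sum_{i\in S}z_i=\sum_i\pi_iz_i$. Since $r\le e^{r-1}$ and $\sum_i\pi_i=n$,
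$$
\mathbb E\prod_{i\in S}z_i=\prod_{j=1}^nr_j\le\exp\Big(\sum_{j=1}^nr_j-n\Big)=\exp\Big(\sum_{i=1}^N\pi_i(z_i-1)\Big).\qquad\square
$$

### A maximal inequality

**Lemma 1.** *Suppose that the design is rejective. Let $\mathcal F$ be a class with at most $e^k$ loss vectors for every value of $\mathcal D$. Let $\tau\in\{-1,+1\}$, and let $A$ be an event with $\mathbb P(A)\ge e^{-x}$. Then*
$$
\mathbb E\Big[\sup_{g\in\mathcal F}\tau\big(\bar L_S(g)-\widehat L(g)\big)\,\Big|\,A\Big]\le\varphi(k+x),\tag{2}
$$
$$
\mathbb E\Big[\sup_{g\in\mathcal F}\tau\big(\widehat L(g)-L(g)\big)\,\Big|\,A\Big]\le\sqrt{\frac{2(k+x)}N}.\tag{3}
$$

*Proof.* For a bounded variable $T$ and $\lambda>0$, Jensen's inequality gives $e^{\lambda\mathbb E[T\mid A]}\le\mathbb E[e^{\lambda T}\mid A]\le e^x\,\mathbb Ee^{\lambda T}$. Thus
$$
\mathbb E[T\mid A]\le\frac{x+\log\mathbb Ee^{\lambda T}}{\lambda}.\tag{4}
$$

Let $T$ be the supremum in (2). Fix $\mathcal D$ and $g$, and put $a_i=\ell_i(g)/(N\pi_i)$. Then $0\le a_i\le b$ and $\sum_i\pi_ia_i=\widehat L(g)\le1$, so $\sum_i\pi_ia_i^j\le b^{j-1}$ for $j\geq1$. For $0<\lambda<3/b$, Theorem 1 with $z_i=e^{\tau\lambda a_i}$ and the bound $j!\ge2\cdot3^{j-2}$ yield
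$$
\log\mathbb E\big[e^{\lambda\tau(\bar L_S(g)-\widehat L(g))}\mid\mathcal D\big]
\le\sum_i\pi_i\big(e^{\tau\lambda a_i}-1-\tau\lambda a_i\big)
\le\sum_{j\ge2}\frac{\lambda^jb^{j-1}}{j!}
\le\frac{b\lambda^2}{2(1-b\lambda/3)}.
$$
Bound $e^{\lambda T}$ by the sum of these exponentials over the distinct loss vectors, and average over $\mathcal D$. This gives
$$
\log\mathbb Ee^{\lambda T}\le k+\frac{b\lambda^2}{2(1-b\lambda/3)}.
$$
With $1/\lambda=r+b/3$, inequality (4) becomes $\mathbb E[T\mid A]\le(k+x)(r+b/3)+b/(2r)$. The infimum over $r>0$ is $\varphi(k+x)$.

Now let $T$ be the supremum in (3). We use the standard symmetrization argument. Put $\xi_i(g)=\tau(2\ell_i(g)-1)\in\{-1,+1\}$, so that $T=\sup_g\frac1{2N}\sum_i(\xi_i(g)-\mathbb E\xi_i(g))$. Define $\xi_i'(g)$ in the same way from an independent copy of $\mathcal D$, and let $\sigma_1,\dots,\sigma_N$ be independent uniform signs, independent of both populations. Then
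$$
\mathbb Ee^{\lambda T}
\le\mathbb E\sup_ge^{\frac\lambda{2N}\sum_i\sigma_i(\xi_i(g)-\xi_i'(g))}
\le\mathbb E\sup_ge^{\frac\lambda N\sum_i\sigma_i\xi_i(g)}
\le e^k\cosh^N(\lambda/N)\le e^{k+\lambda^2/(2N)}.
$$
The first step uses Jensen's inequality and the fact that exchanging an observation with its copy preserves the joint law. The second uses $e^{(u+v)/2}\le(e^u+e^v)/2$ and the symmetry of the signs. The third bounds the supremum, given $\mathcal D$, by a sum over the loss vectors. By (4), $\mathbb E[T\mid A]\le(k+x)/\lambda+\lambda/(2N)$, and the infimum over $\lambda>0$ gives (3). $\square$

### Proof of Proposition 1

(i) Let $x=\log(2/\delta)$. For each sign $\tau$, let $A$ be the event $\{\sup_{\mathcal G}\tau(\bar L_S-\widehat L)>\varphi(h+x)\}$. If $\mathbb P(A)\ge\delta/2$, then (2) with $k=h$ is contradicted. So each of the two events has probability less than $\delta/2$.

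(ii) Let $x=\log(1/\delta)$ and $t=2\varphi(h+x)+2\sqrt{2x/N}$. Suppose that the event $A=\{L(\bar g)-\inf_{\mathcal G}L>t\}$ has probability at least $\delta$. For any fixed $g\in\mathcal G$, the inequality $\bar L_S(\bar g)\le\bar L_S(g)$ gives
$$
L(\bar g)-L(g)\le\sup_{\mathcal G}(L-\widehat L)+\sup_{\mathcal G}(\widehat L-\bar L_S)+(\bar L_S-\widehat L)(g)+(\widehat L-L)(g).
$$
Apply Lemma 1 to the first two terms with $\mathcal F=\mathcal G$ and $k=h$, and to the last two with $\mathcal F=\{g\}$ and $k=0$:
$$
\mathbb E[L(\bar g)\mid A]-L(g)\le\sqrt{\frac{2(h+x)}N}+\varphi(h+x)+\varphi(x)+\sqrt{\frac{2x}N}.\tag{5}
$$
Since $b\ge1/N$, the function $u\mapsto\varphi(u)-\sqrt{2u/N}$ is nondecreasing. Hence
$$
\sqrt{2(h+x)/N}+\varphi(x)\le\varphi(h+x)+\sqrt{2x/N},
$$
and the right side of (5) is at most $t$. As $g$ is arbitrary, $\mathbb E[L(\bar g)-\inf_{\mathcal G}L\mid A]\le t$. This contradicts the definition of $A$. $\square$

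### Proof of Theorem 2

For every $g\in\mathcal G$ we have $\mathbb E\bar L^*(\bar g^*)\le\mathbb E\bar L^*(g)=L(g)$. Setting $F(s)=\sup_{\mathcal G}(\widehat L-\bar L_s)$, we deduce
$$
\mathbb EL(\bar g^*)-\inf_{\mathcal G}L
\le\mathbb E\big[(L-\bar L^*)(\bar g^*)\big]
\le\mathbb E\sup_{\mathcal G}(L-\widehat L)+\mathbb EF(S^*)+\mathbb E\sup_{\mathcal G}(\bar L_{S^*}-\bar L^*).\tag{6}
$$

Fix $\mathcal D$ and write $d=d_{TV}(R,R^*)$. Both designs are carried by the sets of size at most $m$. If a function on these sets takes its values in an interval of length $M$, its means under $R$ and $R^*$ differ by at most $Md$. We use this twice.

First, $0\le\bar L_s\le bm$ on these sets, so $F$ ranges in an interval of length $bm$. With $S$ drawn from $R$, it follows that
$$
\mathbb E[F(S^*)\mid\mathcal D]\le\mathbb E[F(S)\mid\mathcal D]+bmd.
$$

Second, let $J=\{i:\pi_i^*>\pi_i\}$. The function $s\mapsto\#(s\cap J)$ ranges in $[0,m]$, so $\sum_{i\in J}(\pi_i^*-\pi_i)\le md$. Therefore
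$$
\mathbb E\Big[\sup_{\mathcal G}(\bar L_{S^*}-\bar L^*)\,\Big|\,\mathcal D\Big]
\le\frac1N\sum_{i\in J}\pi_i^*\Big(\frac1{\pi_i}-\frac1{\pi_i^*}\Big)
=\sum_{i\in J}\frac{\pi_i^*-\pi_i}{N\pi_i}\le bmd.
$$

Finally, Lemma 1 with $x=0$ and $A$ the sure event gives $\mathbb EF(S)\le\varphi(h)$ and $\mathbb E\sup_{\mathcal G}(L-\widehat L)\le\sqrt{2h/N}\le\sqrt{2bh}$. The right side of (6) is thus at most $2\sqrt{2bh}+bh/3+2bm\,\mathbb Ed$, which is the stated bound. $\square$

## References

[1] N. Anari, V. Jain, F. Koehler, H. T. Pham and T.-D. Vuong. Entropic independence I: Modified log-Sobolev inequalities for fractionally log-concave distributions and high-temperature Ising models. arXiv:2106.04105, 2021.

[2] P. Bertail and S. Clémençon. Bernstein-type exponential inequalities in survey sampling: Conditional Poisson sampling schemes. *Bernoulli*, 25(4B):3527–3554, 2019.

[3] J. Borcea, P. Brändén and T. M. Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, 22:521–567, 2009.

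[4] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM Probab. Stat.*, 9:323–375, 2005.

[5] P. Brändén and J. Jonasson. Negative dependence in sampling. *Scand. J. Stat.*, 39:830–838, 2012.

[6] G. Chauvet and M. Gerber. Exponential inequalities for sampling designs. arXiv:2006.16600, 2020.

[7] Y.-B. Choe, J. G. Oxley, A. D. Sokal and D. G. Wagner. Homogeneous multivariate polynomials with the half-plane property. *Adv. in Appl. Math.*, 32:88–187, 2004.

[8] S. Clémençon, P. Bertail and G. Papa. Learning from survey training samples: Rate bounds for Horvitz-Thompson risk minimizers. *Proc. 8th Asian Conference on Machine Learning*, PMLR 63:142–157, 2016. Results are numbered as in arXiv:1610.03316.

[9] L. Davy, S. Clémençon and C. Laclau. Doing well with less! On sampling techniques for empirical pairwise loss estimation/minimization. arXiv:2606.02345, 2026.

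[10] B. Efron. Increasing properties of Pólya frequency functions. *Ann. Math. Statist.*, 36:272–279, 1965.

[11] L. Gårding. An inequality for hyperbolic polynomials. *J. Math. Mech.*, 8:957–965, 1959.

[12] J. Hájek. Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Ann. Math. Statist.*, 35:1491–1523, 1964.

[13] D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.*, 47:663–685, 1952.

[14] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 11:286–295, 1983.

[15] P. Massart. *Concentration Inequalities and Model Selection*. Lecture Notes in Mathematics 1896, Springer, 2007.

[16] N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A*, 13:145–147, 1972.
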